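# Private Coalitional FL: An Asymptotically Exact Limit on Coalition Formation and Selection in the High-Privacy Regime

Claude

*Autonomous unpublished manuscript*

***Abstract*—In coalitional federated learning (FL), devices with complementary label distributions form coalitions, and a server selects coalitions with a small weighted earth mover's distance (EMD) to the population. Membership in a balanced coalition itself reveals a device's label distribution. We determine how small the weighted EMD can be when the partition and the selection are $\varepsilon$-differentially private. Consider $C$ classes, equal local dataset sizes, an unlimited pool of independently drawn devices, and coalitions of at most $l$ devices. The optimal worst-case expected weighted EMD is $(1+o(1))\,2(C-1)/(\varepsilon l)$ whenever $\varepsilon\to0$ and $\varepsilon^2lp_*\to\infty$, where $p_*$ is the smallest class frequency. The number of classes may grow at any rate. The lower bound holds for each coalition conditionally on the whole outcome, so selection cannot avoid it. The matching mechanism uses a trusted coordinator and exponential time, and it discards no device. Its analysis rests on a Gaussian comparison for sums of small independent vectors, whose error per coordinate depends on neither the dimension nor the number of summands. Under local privacy with a uniform population, the order achieved by random grouping cannot be improved for any $\varepsilon\le\ln C$.**

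***Index Terms*—Coalition formation, data heterogeneity, differential privacy, federated learning, lower bounds.**

## I. Introduction

### A. Background and Motivations

Zhang, Ma, Mao, and Chen [1] propose *coalitional FL* as a remedy for label skew. Devices whose data complement one another train as a coalition, and the server selects the coalitions that minimize a weighted EMD. Their bound on the accuracy loss increases with this quantity, and their experiments reduce it by up to 58.6%.

Privacy limits this gain in their model. A device suffers a loss for each peer that sees its model updates, so coalitions stay small. The framework also has a second leak, which that loss does not cover. If a coalition is perfectly balanced, then any member's label distribution can be computed from those of the other members. This requires no model update, and encrypting the formation process does not prevent it.

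Zhang et al. leave open the scenario in which devices do not know one another's data heterogeneity. We study the version in which this information must remain hidden after the coalitions are announced. One might hope that selection makes privacy cheap, because the server can discard all but the best coalitions of a very large pool.

**Key Question 1:** *How much heterogeneity must remain under private coalition formation and selection?*

Adding noise to a label histogram hides a device, but it does not produce a coalition. A mechanism must move indivisible devices whose label distributions may be sparse or nearly linearly dependent. It could therefore lose much more than a histogram release does.

**Key Question 2:** *Can a mechanism attain the lower bound, including its constant, for any number of classes?*

### B. Contributions

We assume equal local dataset sizes throughout.

- *Lower Bound Under Arbitrary Selection:* Suppose each device holds one class, drawn independently from the population. Under any $\varepsilon$-private mechanism, and conditionally on any outcome, every coalition of at most $l$ devices has expected EMD at least
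$$\frac{2e^{-\varepsilon}(C-1)}{(e^\varepsilon-1)l+4\sqrt{l/p_*}+2/p_*}.$$
- *Matching Mechanism:* For $\varepsilon\le1$ and suitable pool sizes, a trusted coordinator can privately partition any profile of devices with expected weighted EMD at most $(1+O(\varepsilon^{1/6}))\,2(C-1)/(\varepsilon l)$, plus the EMD of the whole pool. The implied constant is absolute. For large pools, the two bounds agree as $\varepsilon\to0$ and $\varepsilon^2lp_*\to\infty$.
- *Gaussian Comparison:* For a class of kernels that includes Laplace densities, we compare the smoothed density at zero of a sum of small independent centered vectors with its Gaussian counterpart. The comparison needs no assumption on the covariance.
- *Other Privacy Models:* For a uniform population, we prove lower bounds under local privacy and, when all coalitions are selected, under approximate privacy.

Section II reviews earlier work, and Section III gives the model. Sections IV and V present the lower bounds and the mechanism. Section VI combines them, and Section VII concludes. The appendices contain the remaining proofs.

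## II. Related Work

### A. Coalitions and Balanced Selection in FL

Duan et al. [2] and Ma et al. [3] use label counts to assemble balanced groups. Fed-CBS [4] samples groups with a bias toward balance, and it proposes encryption or trusted hardware to hide the inputs. That protection does not bound what the chosen group reveals. Donahue and Kleinberg [5] and Hasan [6] study stable FL coalitions, and Bassily et al. [7] study data-sharing coalitions with endogenous privacy levels. In our problem, the object that must be private is the coalition structure itself.

### B. Discrepancy and Differential Privacy

Without privacy, vector balancing brings groups of size $l$ within distance $O(C/l)$ of the pool average [8]. The closest private problems are fair division, studied by Manurangsi and Suksompong [9], and multicolor discrepancy, studied by Dupré la Tour [10]. These protect agents' valuations of the items being divided. We protect an item's entire vector, measure average $\ell_1$ error, and allow selection. To our knowledge, no earlier work determines the leading constant of a private partitioning problem of this kind.

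The quantity $2(C-1)/\varepsilon$ is the expected $\ell_1$ error of the $K$-norm mechanism of Hardt and Talwar [11] for one histogram with a known total. Our result says that, in the high-privacy regime, *forming* a large coalition costs the same as *reporting* its histogram in that way.

### C. Techniques

Our main lower bound uses summation by parts, in the spirit of fingerprinting and score attacks [12], [13]. The local bound adapts the conditional independence argument of Chan et al. [14]. Our mechanism is an exponential mechanism [15] whose kernel has a shared noise component, an idea that Lebeda [16] uses for Gaussian noise.

One direction of the Gaussian comparison uses Fourier smoothing, as Hoberg and Rothvoss [17] do for discrepancy. The other uses the control approach to large deviations [18], with a feedback rule reminiscent of the self-balancing walk [19].

## III. Coalitional FL Under Differential Privacy

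### A. Data Heterogeneity

There are $K$ devices and $C\ge2$ classes. Device $k$ has a label distribution $x_k$ in the probability simplex of $\mathbb R^C$. The population distribution $p$ is public, and $p_*=\min_ip_i>0$. We write $\bar x=K^{-1}\sum_kx_k$. The letter $c$ denotes a positive absolute constant that may change between occurrences.

An *outcome* $o$ consists of a partition of the devices into coalitions of size at most $l$ and a nonempty family $\mathcal S$ of selected coalitions. With equal dataset sizes, the measures in [1] take the following form.

**Definition 1 (GEMD and Weighted EMD):** The group EMD (GEMD) of a coalition $s$ and the weighted EMD of an outcome are
$$\bar d_s=\Big\|\frac1{|s|}\sum_{k\in s}x_k-p\Big\|_1,\qquad D=\frac{\sum_{s\in\mathcal S}|s|\,\bar d_s}{\sum_{s\in\mathcal S}|s|}.$$

### B. Private Mechanisms

A *mechanism* is any randomized map from profiles $x=(x_1,\dots,x_K)$ to outcomes. For example, it may describe the result of a formation game followed by the server's selection.

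**Definition 2 (Privacy [20]):** A mechanism is *$\varepsilon$-private* if $\Pr(o\mid x)\le e^\varepsilon\Pr(o\mid x')$ for every outcome $o$ and all profiles $x,x'$ that differ in one device.

**Definition 3 (Optimal Heterogeneity):** Let
$$D^*(p,l,\varepsilon)=\inf_K\ \inf_{\varepsilon\text{-private mechanisms}}\ \sup_\mu\ \mathbb E D,$$
where $\mu$ ranges over laws on the simplex with mean $p$, and the $x_k$ are drawn independently from $\mu$.

Grouping devices at random into coalitions of size $l$ reveals nothing and gives
$$\mathbb ED\le\sum_i\sqrt{p_i/l}\le\sqrt{C/l}.\tag{1}$$

Our lower bounds use the *single-label model*. In this model, labels $y_1,\dots,y_K$ are drawn independently from $p$, and all samples of device $k$ have label $y_k$.

## IV. Lower Bounds on Data Heterogeneity

We first treat $\varepsilon$-private mechanisms and then two other privacy models.

### A. A Bound That Survives Selection

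**Theorem 1:** Consider an $\varepsilon$-private mechanism in the single-label model. For every outcome $o$ of positive probability and every coalition $s$ of $o$,
$$\mathbb E[\bar d_s\mid o]\ \ge\ \frac{2e^{-\varepsilon}(C-1)}{(e^\varepsilon-1)|s|+4\sqrt{|s|/p_*}+2/p_*}.\tag{2}$$
Hence $\mathbb ED$ is at least the right-hand side with $|s|$ replaced by $l$.

*Proof:* See Appendix A. □

The bound involves neither the pool size nor the number of selected coalitions. In contrast, if $lp$ is an integer vector, a server with no privacy constraint finds a coalition of GEMD zero with probability tending to one as $K$ grows.

### B. Approximate and Local Privacy

A mechanism is *$(\varepsilon,\delta)$-private* if $\Pr(A\mid x)\le e^\varepsilon\Pr(A\mid x')+\delta$ for every set $A$ of outcomes and all profiles $x,x'$ that differ in one device.

**Proposition 1:** Let $p$ be uniform, $l\ge2C$, and $0<\varepsilon+\delta\le1/4$. In the single-label model, every $(\varepsilon,\delta)$-private mechanism that selects all coalitions satisfies
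$$\mathbb ED\ge\frac1{16}\min\Big\{\sqrt{\frac Cl},\ \frac{C}{(\varepsilon+\delta)l}\Big\}.$$

*Proof:* See Appendix B. □

In a *locally $\varepsilon$-private* protocol, each device computes discrete messages from its own data, its own randomness, and earlier messages. The whole transcript, which includes the outcome, must be $\varepsilon$-private. Any finite amount of interaction is allowed.

**Proposition 2:** Let $p$ be uniform and $\varepsilon\le\ln C$. In the single-label model, every locally $\varepsilon$-private protocol, with any selection rule, satisfies $\mathbb ED\ge\frac1{24}\min\{1,\sqrt{C/l}\}$.

*Proof:* See Appendix C. □

In this range, devices that negotiate by exchanging privatized messages improve on the guarantee of random grouping by at most a constant factor. We therefore turn to a trusted coordinator.

## V. Private Coalition Formation

We first introduce a private split operation, then analyze its accuracy, and finally apply it recursively.

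### A. The Private Split Operation

Fix an integer $M\ge4$ and a parameter $0<\beta\le M^{-3}$. Let $N=MC$, and write $y\in\mathbb R^N$ as $(y_1,\dots,y_M)$ with $y_z\in\mathbb R^C$. Define the probability density
$$w(y)=2^{-N}\Big(\frac{\sqrt M}2\Big)^{C}\int_{\mathbb R^C}\exp\Big(-\sum_{z=1}^M\|y_z-m\|_1-\sqrt M\,\|m\|_1\Big)\,dm.\tag{3}$$
It describes independent Laplace noise on each of $M$ parts, together with a smaller Laplace noise shared by all parts.

**Definition 4 (Private Split):** Given a block of $Mn$ devices, place them in $n$ rows of $M$ devices according to their indices. An *arrangement* $\pi$ assigns the devices of each row bijectively to $M$ parts. Let $V_j(\pi)\in\mathbb R^N$ have $z$-th component
$$\beta\big(x_{k(j,z)}-\text{average distribution of row }j\big),$$
where $k(j,z)$ is the device that row $j$ sends to part $z$. Put $S(\pi)=\sum_jV_j(\pi)$. The operation draws $\pi$ with probability proportional to $w(S(\pi))$.

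The $z$-th component of $S(\pi)$ is $\beta n$ times the difference between the averages of part $z$ and of the block. Under a uniformly random arrangement, the $V_j$ are independent and centered, and
$$\|V_j\|_\infty\le\beta,\qquad\|V_j\|_1\le b:=2M\beta\le2M^{-2}.\tag{4}$$

**Lemma 1:** The private split is $2\beta(1+8/\sqrt M)$-private.

*Proof:* See Appendix D. □

Lemma 1 avoids two losses that would spoil the leading constant. First, changing a device moves the block average and hence all $M$ components of $S$. The shared noise absorbs this shift. Second, the normalizer of an exponential mechanism usually doubles the privacy cost. Here it changes only to second order, because each $V_j$ is centered.

### B. Accuracy via Gaussian Comparison

The standard accuracy bound for the exponential mechanism grows with the logarithm of the number of arrangements, which is linear in $n$. We need a bound independent of $n$. Let $\gamma_\Lambda$ denote the centered Gaussian density with covariance $\Lambda$.

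**Definition 5 (Regular Kernel):** A density $w$ on $\mathbb R^N$ is *regular* if it satisfies two conditions.

- There is a random positive definite matrix $\Lambda$ with $w(y)=\mathbb E_\Lambda\gamma_\Lambda(y)$ for all $y$.
- $|\ln w(y)-\ln w(y')|\le\|y-y'\|_1$ for all $y,y'$.

**Theorem 2:** Let $V_1,\dots,V_n$ be independent, centered, finitely supported random vectors in $\mathbb R^N$ with $\|V_j\|_1\le b$, where $0<b\le1/2$. Let $S$ be their sum, and let $G$ be a centered Gaussian vector with the same covariance. Every regular kernel $w$ satisfies
$$\big|\ln\mathbb E\,w(S)-\ln\mathbb E\,w(G)\big|\le c\sqrt b\,N.$$

*Proof:* See Appendix E. □

Both expectations can be arbitrarily small, so an additive central limit estimate would not suffice. Theorem 2 allows singular covariances, asymmetric summands, and any $n$. It reduces the accuracy of the split to a determinant inequality.

**Lemma 2:** For every block, the private split satisfies
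$$\frac1M\sum_{z=1}^M\mathbb E\big\|\text{average of part }z-\text{average of the block}\big\|_1\le\Big(1+\frac c{\sqrt M}\Big)\frac{C-1}{\beta n}.$$

*Proof:* See Appendix F. □

### C. Coalition Formation Algorithm

*Main Idea:* An error in an early split is shared among many final coalitions. Early splits therefore need little of the privacy budget, and almost all of it goes to the last split. Set
$$M=\max\{4,\lfloor\varepsilon^{-1/3}\rfloor\},\qquad\beta_0=\min\Big\{M^{-3},\ \frac{\varepsilon}{2(1+8/\sqrt M)(1+2/\sqrt M)}\Big\}.$$

> **Algorithm 1: Private Coalition Formation**
>
> **Input:** The distributions of $K=M^hl$ devices, for an integer $h\ge1$.
>
> 1. Start with one block containing all devices.
> 2. For $t=h-1,\dots,0$, apply the private split with parameter $\beta_t=\beta_0M^{-t/2}$ to every current block.
> 3. Output the final blocks as coalitions, and select all of them.

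**Theorem 3:** For $0<\varepsilon\le1$, Algorithm 1 is $\varepsilon$-private. On every profile,
$$\mathbb ED\le\|\bar x-p\|_1+(1+c\,\varepsilon^{1/6})\,\frac{2(C-1)}{\varepsilon l}.\tag{5}$$

*Proof:* See Appendix G. □

For other pool sizes, run Algorithm 1 on random disjoint blocks of size $n=M^hl\le K$, and leave the fewer than $n$ remaining devices as singletons. A block average is within $\sqrt{C/n}$ of $\bar x$ in expectation. Thus (5) gains at most $\sqrt{C/n}+2n/K$, which can be made to vanish as $K\to\infty$.

*Complexity:* A direct implementation of a split enumerates $(M!)^n$ arrangements. We do not claim that the algorithm is efficient or that its output is Nash stable.

## VI. The Optimal Tradeoff

### A. Optimal Heterogeneity

**Corollary 1:** Along any sequence of parameters $(C,p,l,\varepsilon)$ with $\varepsilon\to0$ and $\varepsilon^2lp_*\to\infty$,
$$D^*(p,l,\varepsilon)=(1+o(1))\,\frac{2(C-1)}{\varepsilon l}.$$
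For uniform $p$, all $l\ge1$, and all $0<\varepsilon\le1$,
$$\frac1{22}\le\frac{D^*(p,l,\varepsilon)}{\min\{1,\ \sqrt{C/l},\ C/(\varepsilon l)\}}\le c.\tag{6}$$

*Proof:* For independent devices with mean $p$, we have $\mathbb E\|\bar x-p\|_1\le\sqrt{C/K}$. Letting $h\to\infty$ removes the first term of (5). In the stated limit, the denominator of (2) at $|s|=l$ is $(1+o(1))\varepsilon l$. This proves the first claim.

For uniform $p$ and $\varepsilon\le1$, the numerator of (2) is at least $C/e$, and its denominator is at most $8\max\{\varepsilon l,\sqrt{Cl},C\}$. The upper bound in (6) follows from $D\le2$, (1), and (5). □

For a uniform population, private formation therefore improves on the order of random grouping only when $l\gg C/\varepsilon^2$. In the limit above, selection does not even improve the leading constant, since Algorithm 1 selects everyone.

### B. Consequence for the Server's Reward

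In [1], a selected coalition receives at most $r$ in total. Member $k$ bears a loss of $\lambda(|s|-1)(1-\|x_k-p\|_1/2)$, where $\lambda$ is the privacy sensitivity of that model, together with a nonnegative energy cost.

**Corollary 2:** Consider the single-label model with uniform $p$ and $0<\varepsilon\le1$. Suppose an $\varepsilon$-private mechanism, with no preset size limit, always gives selected devices nonnegative payoffs and achieves $\mathbb ED\le D_0<1/22$. Then
$$r\ge c\,\lambda C\min\{D_0^{-4},(\varepsilon D_0)^{-2}\}.$$

*Proof:* Let $l$ be the largest size of a coalition that is ever selected. Theorem 1, simplified as in (6), gives $l\ge C\min\{(22D_0)^{-2},(22\varepsilon D_0)^{-1}\}\ge2$. Each member of that coalition loses $\lambda(l-1)/C$. Summing their payoffs gives $r\ge\lambda l(l-1)/C\ge\lambda l^2/(2C)$. □

## VII. Conclusion

We determined how far coalition formation and selection can reduce heterogeneity while hiding each device's label distribution. For equal dataset sizes, large pools, $\varepsilon\to0$, and $\varepsilon^2lp_*\to\infty$, the worst-case optimum is asymptotic to $2(C-1)/(\varepsilon l)$, uniformly in the number of classes. The lower bounds concern the weighted EMD. They limit what an EMD-based accuracy bound can certify, but they are not lower bounds on the training loss. It remains open to attain the constant in polynomial time, to treat unequal dataset sizes, and to combine privacy with stability.

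## Appendix A: Proof of Theorem 1

Fix $o$ and $s$, and let $n=|s|$. By privacy, $f(y)=\Pr(o\mid y)$ is positive for every label vector $y$. Put
$$X_i=\#\{k\in s:y_k=i\}-np_i.$$
Then $\sum_iX_i=0$ and $\bar d_s=\|X\|_1/n$.

Let $T=\sqrt{np_*}$, and let $\kappa$ clip its argument to $[-T,T+1]$. Then $\kappa(u)$ lies between $0$ and $u$, and
$$u\kappa(u)\le(T+1)|u|,\qquad\kappa(u+1)-\kappa(u)\ge\max\{0,1-|u|/T\}.\tag{7}$$

Let $y^{k\to i}$ be $y$ with its $k$-th label replaced by $i$, and put $\rho_{ki}=f(y^{k\to i})/f(y)$. By independence, every function $F$ satisfies
$$\mathbb E\big[(\mathbf 1_{y_k=i}/p_i-1)F(y)\big]=\mathbb E\big[F(y^{k\to i})-F(y)\big].$$
Take $F=\kappa(X_i)f$. Average over $k\in s$, sum over $i$, and divide by $\mathbb Ef$. Writing $\mathbb E_o$ for expectation given $o$, we obtain
$$\mathbb E_o\sum_i\frac{X_i\kappa(X_i)}{np_i}=\frac1n\sum_{k\in s}\mathbb E_o\sum_{i\ne y_k}\Big[\rho_{ki}\big(\kappa(X_i+1)-\kappa(X_i)\big)+(\rho_{ki}-1)\kappa(X_i)\Big].\tag{8}$$

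By (7), the left side is at most $(T+1)T^{-2}\,\mathbb E_o\|X\|_1$.

On the right side, fix $k$ and $y$. Since $\rho_{ki}\ge e^{-\varepsilon}$, the first terms sum to at least $e^{-\varepsilon}(C-1)-\|X\|_1/T$.

For the second terms, let $\rho_-$ and $\rho_+$ be the minimum and maximum of $\rho_{ki}$ over all $i$. We have $\rho_{k,y_k}=1$, and any two vectors $y^{k\to i}$ differ in only one device. Hence $\rho_-\le1\le\rho_+\le e^\varepsilon\rho_-$. The positive and negative parts of $X$ each have total $\|X\|_1/2$. The second terms therefore sum to at least
$$-\tfrac12\|X\|_1\big[(1-\rho_-)+(\rho_+-1)\big]\ge-\tfrac12(e^\varepsilon-1)\|X\|_1.$$

Substituting into (8) gives
$$\Big(\frac{e^\varepsilon-1}2+\frac2T+\frac1{T^2}\Big)\mathbb E_o\|X\|_1\ge e^{-\varepsilon}(C-1),$$
which is (2). Given $o$, the quantity $D$ is a fixed convex combination of GEMDs. Since the bound decreases in $|s|$, the last claim follows. □

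## Appendix B: Proof of Proposition 1

Put $\alpha=\varepsilon+\delta$. Changing one device changes the law of the outcome by at most $\alpha$ in total variation.

Fix a class $i$, and let $q=1/C$, $v=q(1-q)$, and $B_k=\mathbf 1_{y_k=i}$. Define $X_s=\sum_{k\in s}(B_k-q)$ and $D_i=K^{-1}\sum_s|X_s|$, so that $D=\sum_iD_i$. Let $T=\min\{\sqrt{lv},1/(4\alpha)\}\ge1$, and let $\kappa$ clip to $[-T,T]$.

Let $s(k)$ be the coalition of $k$, and put $W=X_{s(k)}-(B_k-q)$. This is a function of the outcome and the other labels. Its laws given $B_k=1$ and $B_k=0$ are therefore within total variation $(1-q)\alpha$ and $q\alpha$, respectively, of its unconditional law. Hence
$$\begin{aligned}\mathbb E[(B_k-q)\kappa(X_{s(k)})]&=v\big(\mathbb E[\kappa(W+1-q)\mid B_k=1]-\mathbb E[\kappa(W-q)\mid B_k=0]\big)\\&\ge v\big(\mathbb E[\kappa(W+1-q)-\kappa(W-q)]-2T\alpha\big)\\&\ge v\big(\tfrac12-\mathbb E|X_{s(k)}|/T\big).\end{aligned}$$
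The last step uses the fact that a unit interval with endpoint $u$ meets $[-T,T]$ in length at least $1-|u|/T$.

Now average over $k$. The left side becomes $K^{-1}\mathbb E\sum_sX_s\kappa(X_s)\le T\,\mathbb ED_i$. Also $K^{-1}\sum_k|X_{s(k)}|\le lD_i$. Thus
$$\mathbb ED_i\ge\frac{v/2}{T+lv/T}\ge\frac T{4l}.$$
Summing over classes and using $v\ge1/(2C)$ proves the claim. □

## Appendix C: Proof of Proposition 2

The probability of a transcript is a product of factors, each depending on at most one device's data. The labels are therefore independent given the transcript. By privacy, each label takes any given value with conditional probability at most $e^\varepsilon/(e^\varepsilon+C-1)\le2/3$.

Condition on the transcript. Fix a class and a coalition of size $n$, and put $u=n/C$. The class count $Y$ is a sum of independent Bernoulli variables. Its mean $m$ and variance $\sigma^2$ satisfy $\sigma^2\ge m/3$.

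If $m\le u/2$, then $\mathbb E|Y-u|\ge u/2$. Otherwise $\sigma^2\ge u/6$. Hölder's inequality and $\mathbb E(Y-m)^4\le\sigma^2+3\sigma^4$ then give
$$\mathbb E|Y-u|\ge\tfrac12\mathbb E|Y-m|\ge\frac{\sigma^2}{2\sqrt{1+3\sigma^2}}\ge\frac1{24}\min\{u,\sqrt u\}.$$
Sum over classes, divide by $n$, and use $n\le l$. □

## Appendix D: Proof of Lemma 1

Change one device, in row $j$, by a vector $\Delta$ with $\|\Delta\|_1\le2$.

*Weights.* Suppose $\pi$ sends this device to part $z_0$. Then $S_z(\pi)$ changes by $\beta\Delta(\mathbf 1_{z=z_0}-1/M)$. After the substitution $m'=m+\beta\Delta/M$, the exponent in (3) changes by at most $2\beta+2\beta/\sqrt M$. The same bound holds for the change in $\ln w(S(\pi))$.

*Normalizer.* Fix $y$, and let $\nu$ be the law of $m$ with density proportional to the integrand in (3). Its coordinates are independent. Each has a density whose logarithm is $2M$-Lipschitz, so that density is at most $M$.

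For $v$ satisfying the bounds in (4), we have $w(y+v)/w(y)=\mathbb E_\nu e^{-H}$, where
$$H=\sum_{z,i}\big(|y_{zi}+v_{zi}-m_i|-|y_{zi}-m_i|\big).$$
Since $|H|\le b\le1/8$, we have $|e^{-H}-1+H|\le b^2$. Each summand of $H$ equals $v_{zi}\operatorname{sign}(y_{zi}-m_i)$ unless $|y_{zi}-m_i|\le|v_{zi}|$. That event has probability at most $2M|v_{zi}|$, and the error on it is at most $2|v_{zi}|$. The total expected error is at most $4M\sum v_{zi}^2\le4M\beta b=2b^2$.

Thus $w(y+v)/w(y)-1$ is within $3b^2$ of a linear function of $v$. Since $V_j$ is centered under uniform arrangements,
$$1-3b^2\le\frac{\mathbb E\,w(S)}{\mathbb E\,w(S-V_j)}\le1+3b^2.$$
The denominator does not depend on the data in row $j$. Hence the logarithm of the normalizer changes by at most $7b^2=28M^2\beta^2\le14\beta/\sqrt M$. Adding the two contributions proves the lemma. □

## Appendix E: Proof of Theorem 2

Let $\Sigma_j$ be the covariance of $V_j$, let $\Sigma=\sum_j\Sigma_j$, and let $P$ be the joint law of the $V_j$. Regularity gives
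$$\mathbb E\,w(G)=\mathbb E_\Lambda\gamma_{\Lambda+\Sigma}(0).\tag{9}$$

### A. Upper Bound

Let $B\in\mathbb R^N$ have independent coordinates with density proportional to $(\sin(u/4)/u)^4$. This density has a finite first absolute moment, and its characteristic function vanishes outside $[-1,1]$. Put $\tilde w(y)=\mathbb E\,w(y-\sqrt bB)$. Regularity and Jensen's inequality give $\tilde w\ge e^{-c\sqrt bN}w$.

The Fourier transform of $\tilde w$ vanishes outside the cube $\|\xi\|_\infty\le b^{-1/2}$, and its modulus is at most $\mathbb E_\Lambda e^{-\xi^\top\Lambda\xi/2}$. Let $V_j'$ be an independent copy of $V_j$. On the cube, $|\langle\xi,V_j-V_j'\rangle|\le2\sqrt b$. Using $\cos u\le1-u^2/2+u^4/24$, we get
$$\big|\mathbb Ee^{\mathrm i\langle\xi,V_j\rangle}\big|^2=\mathbb E\cos\langle\xi,V_j-V_j'\rangle\le\exp\big(-(1-b/3)\,\xi^\top\Sigma_j\xi\big).$$
Fourier inversion and (9) now yield
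$$\mathbb E\,\tilde w(S)\le\mathbb E_\Lambda\gamma_{\Lambda+(1-b/3)\Sigma}(0)\le(1-b/3)^{-N/2}\,\mathbb E\,w(G).$$
This proves the upper bound.

### B. Steering the Sum Toward Zero

The lower bound uses a change of measure whose cost is close to the Gaussian cost.

**Lemma 3:** Let $\Omega\succeq bI$. There are a law $Q\ll P$ and a decomposition $S=U+R$ into functions of $(V_1,\dots,V_n)$ such that
$$\mathrm{KL}(Q\|P)+\tfrac12\mathbb E_QU^\top\Omega^{-1}U+\tfrac1b\mathbb E_Q\|R\|_1\le\tfrac12\ln\frac{\det(\Omega+\Sigma)}{\det\Omega}+c\sqrt bN.$$

*Proof:* For $0\le j\le n$, put
$$A_j=(\Omega+\Sigma_{j+1}+\dots+\Sigma_n)^{-1},\qquad a_j(v)=(v^\top A_jv)^{1/2}.$$
The $A_j$ increase to $A_n=\Omega^{-1}$, and $a_j(V_j)\le\sqrt b\le1$. Hence $F_j=A_j^{1/2}\Sigma_jA_j^{1/2}$ has trace at most $1$. Since $A_{j-1}=A_j^{1/2}(I+F_j)^{-1}A_j^{1/2}$,
$$A_j\preceq2A_{j-1},\qquad A_j\Sigma_jA_j\preceq2(A_j-A_{j-1}).\tag{10}$$
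We write $P_j[\cdot]$ for integration over $v$ under the original law of $V_j$, with the past held fixed.

*Step 1: Construction.* Let $\theta_0=0$. At step $j$, let $t_j(v)=\langle\theta_{j-1},v\rangle$. Let $\tau_j$ be $t_j$ clipped to $[-1/2,1/2]$, and put $g_j=\tau_j-P_j[\tau_j]$. Then $|g_j|\le1$ and $P_j[g_j]=0$.

Under $Q$, draw $V_j$ with density $1+g_j$ relative to its original law. Its conditional mean is
$$P_j[v\tau_j]=\Sigma_j\theta_{j-1}+R_j,\qquad R_j:=P_j[v(\tau_j-t_j)].$$
Let $\xi_j$ be $V_j$ minus this mean, and set $\theta_j=\theta_{j-1}-A_j\xi_j$. Then
$$A_j^{-1}\theta_j-A_{j-1}^{-1}\theta_{j-1}=R_j-V_j.$$
Summing gives $S=U+R$ with $U=-\Omega\theta_n$ and $R=\sum_jR_j$.

The $\xi_j$ are martingale differences under $Q$. Expanding $\theta_j^\top A_j^{-1}\theta_j$ and telescoping therefore gives
$$\mathbb E_QU^\top\Omega^{-1}U+\sum_j\mathbb E_QP_j[t_j^2]=\sum_j\mathbb E_Q\,\xi_j^\top A_j\xi_j.\tag{11}$$

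*Step 2: Reduction to third moments.* Define
$$\Theta=\sum_j\mathbb E_QP_j[|t_j|^3],\qquad\Gamma=\sum_jP_j[a_j^3].$$
We have $P_j[g_j^2]\le P_j[t_j^2]$ and $P_j[|g_j|^3]\le8P_j[|t_j|^3]$. Also $(1+g)\ln(1+g)\le g+g^2/2+|g|^3$ on $[-1,1]$. By the chain rule for relative entropy,
$$\mathrm{KL}(Q\|P)\le\tfrac12\sum_j\mathbb E_QP_j[t_j^2]+8\Theta.\tag{12}$$
Since $|\tau_j-t_j|\le4|t_j|^3$,
$$\mathbb E_Q\|R\|_1\le4b\,\Theta.\tag{13}$$

The conditional expectation of $\xi_j^\top A_j\xi_j$ is at most
$$P_j[(1+g_j)a_j^2]\le\operatorname{tr}F_j+P_j[|g_j|^3]+P_j[a_j^3].$$
Moreover, $\operatorname{tr}F_j\le\ln\det(I+F_j)+(\operatorname{tr}F_j)^2$, and $(\operatorname{tr}F_j)^2=P_j[a_j^2]^2\le P_j[a_j^3]$. The determinants telescope, because $\det(I+F_j)=\det A_j/\det A_{j-1}$. Thus
$$\sum_j\mathbb E_Q\,\xi_j^\top A_j\xi_j\le\ln\frac{\det(\Omega+\Sigma)}{\det\Omega}+8\Theta+2\Gamma.\tag{14}$$
By (11)–(14), it suffices to prove $\Theta\le c\,\Gamma$ and $\Gamma\le c\sqrt bN$.

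*Step 3: Bounding $\Theta$.* Fix $j$ and a vector $v$. Then $t_j(v)=\sum_{i<j}d_i$, where $d_i=-v^\top A_i\xi_i$ are martingale differences. Cauchy–Schwarz gives $|d_i|\le a_i(v)a_i(\xi_i)\le2a_j(v)$. Since $1+g_i\le2$, (10) gives
$$\sum_{i<j}\mathbb E_Q[d_i^2\mid\text{past}]\le2\sum_{i<j}v^\top A_i\Sigma_iA_iv\le4a_j(v)^2.$$
Rosenthal's martingale inequality [21, Theorem 2.12] states that
$$\mathbb E\Big|\sum_id_i\Big|^3\le c\,\mathbb E\Big(\sum_i\mathbb E[d_i^2\mid\text{past}]\Big)^{3/2}+c\sum_i\mathbb E|d_i|^3.$$
Hence $\mathbb E_Q|t_j(v)|^3\le c\,a_j(v)^3$. Integrating over $v$ and summing over $j$ gives $\Theta\le c\,\Gamma$.

*Step 4: Bounding $\Gamma$.* For $A\succeq0$, Jensen's inequality in an eigenbasis gives $(v^\top Av)^{3/2}\le\|v\|_2\,v^\top A^{3/2}v$. With (10), this implies
$$P_j[a_j^3]\le2^{3/2}b\operatorname{tr}(A_{j-1}^{3/2}\Sigma_j).$$
The map $X\mapsto\operatorname{tr}X^{-1/2}$ is convex on positive definite matrices, as the trace of a convex function. Its tangent inequality at $A_{j-1}^{-1}$, evaluated at $A_j^{-1}=A_{j-1}^{-1}-\Sigma_j$, reads
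$$\tfrac12\operatorname{tr}(A_{j-1}^{3/2}\Sigma_j)\le\operatorname{tr}A_j^{1/2}-\operatorname{tr}A_{j-1}^{1/2}.$$
Summing gives $\Gamma\le2^{5/2}b\operatorname{tr}\Omega^{-1/2}\le6\sqrt bN$. □

### C. Lower Bound

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^N$. Independently, let $L$ have independent coordinates with density $e^{-|u|}/2$. For each value of $\Lambda$, put
$$\Omega=\Lambda+bI,\qquad\psi_\Lambda(y)=\mathbb E\,\gamma_\Omega(y-bL).$$
Since $\psi_\Lambda$ is a convolution with the density of $bL$, its logarithm is $(1/b)$-Lipschitz for $\|\cdot\|_1$. Jensen's inequality gives
$$\ln\psi_\Lambda(u)\ge\ln\gamma_\Omega(u)-b^2\operatorname{tr}\Omega^{-1}\ge\ln\gamma_\Omega(u)-bN.$$

Take $Q,U,R$ from Lemma 3. Applying Jensen's inequality to the change of measure,
$$\begin{aligned}\ln\mathbb E_P\psi_\Lambda(S)&\ge\mathbb E_Q\ln\psi_\Lambda(S)-\mathrm{KL}(Q\|P)\\&\ge\ln\gamma_\Omega(0)-\tfrac12\mathbb E_QU^\top\Omega^{-1}U-\tfrac1b\mathbb E_Q\|R\|_1-bN-\mathrm{KL}(Q\|P)\\&\ge\ln\gamma_{\Omega+\Sigma}(0)-c\sqrt bN.\end{aligned}$$
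Exponentiating and averaging over $\Lambda$ gives
$$\mathbb E\,w(S-\sqrt b\,\zeta-bL)\ge e^{-c\sqrt bN}\,\mathbb E\,w(G+\sqrt b\,\zeta).$$
By regularity, the left side is at most
$$\mathbb Ew(S)\cdot\mathbb Ee^{\sqrt b\|\zeta\|_1+b\|L\|_1}\le e^{c\sqrt bN}\,\mathbb Ew(S).$$
Regularity and Jensen's inequality also give $\mathbb Ew(G+\sqrt b\,\zeta)\ge e^{-\sqrt bN}\,\mathbb Ew(G)$. This proves the lower bound. □

## Appendix F: Proof of Lemma 2

Let $\eta=1/(2\sqrt M)$ and $a=1/(1-\eta)\le2$. The kernel $w$ in (3) is the density of $(L_z+M^{-1/2}L_0)_{z\le M}$, where $L_0,\dots,L_M\in\mathbb R^C$ have independent standard Laplace coordinates. Let $w'$ be the density of $(aL_z+2M^{-1/2}L_0)_{z\le M}$.

The triangle inequality gives $\eta\|y\|_1\le\eta\sum_z\|y_z-m\|_1+\frac12\sqrt M\|m\|_1$. Comparing the integrands of the two densities, we obtain
$$e^{\eta\|y\|_1}w(y)\le a^N2^Cw'(y).\tag{15}$$

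The standard Laplace density is, pointwise, a mixture of centered Gaussian densities with exponentially distributed variance of mean $2$. Hence $w$ and $w'$ are Gaussian mixtures with covariances
$$\Lambda=\Lambda_1+\Lambda_0,\qquad\Lambda'=a^2\Lambda_1+4\Lambda_0\succeq a^2\Lambda.$$
Here $\Lambda_1\succ0$ comes from the separate noises and $\Lambda_0\succeq0$ from the shared noise. Each kernel is a convolution with a product Laplace density of scale at least $1$, so both are regular.

Let $\Sigma$ be the covariance of $S$ under uniform arrangements. The coordinates of each $S_z$ sum to zero, so $\Lambda^{-1/2}\Sigma\Lambda^{-1/2}$ has at least $M$ zero eigenvalues. Therefore
$$\det(\Lambda'+\Sigma)\ge\det(a^2\Lambda+\Sigma)\ge a^{2M}\det(\Lambda+\Sigma).$$
By (9), $\mathbb Ew'(G)\le a^{-M}\,\mathbb Ew(G)$.

By (4), $\sqrt bN\le\sqrt2\,C$. Write $\mathbb E_{\rm split}$ for expectation under the private split. Using (15) and applying Theorem 2 to both kernels,
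$$\mathbb E_{\rm split}\,e^{\eta\|S\|_1}\le a^N2^C\,\frac{\mathbb Ew'(S)}{\mathbb Ew(S)}\le a^{M(C-1)}e^{cC}.$$
Jensen's inequality, $\ln a\le\eta(1+\eta)$, and $C\le2(C-1)$ now give
$$\mathbb E_{\rm split}\|S\|_1\le M(C-1)(1+\eta)+cC\sqrt M\le M(C-1)\big(1+c/\sqrt M\big).$$
Dividing by $M\beta n$ proves the lemma. □

## Appendix G: Proof of Theorem 3

Since $M\ge4$, we have $\sum_{t\ge0}M^{-t/2}\le1+2/\sqrt M$.

*Privacy.* The probability of a complete sequence of splits is a product over the blocks that are split. A given device affects exactly one factor at each level. By Lemma 1, the total privacy cost is at most
$$\sum_t2\beta_t(1+8/\sqrt M)\le2\beta_0(1+8/\sqrt M)(1+2/\sqrt M)\le\varepsilon.$$

*Accuracy.* The parts created at level $t$ have $M^tl$ devices. Write the difference between a coalition's average and $\bar x$ as a sum of differences between successive ancestors. The triangle inequality and Lemma 2 give
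$$\mathbb ED\le\|\bar x-p\|_1+\sum_{t=0}^{h-1}\Big(1+\frac c{\sqrt M}\Big)\frac{C-1}{\beta_tM^tl}\le\|\bar x-p\|_1+\Big(1+\frac c{\sqrt M}\Big)\frac{C-1}{\beta_0l}.$$

If $\varepsilon\le1/64$, then $M^{-3}\ge\varepsilon$, so $\beta_0$ equals the second term in its definition. Also $M^{-1/2}\le2\varepsilon^{1/6}$, and (5) follows. If $1/64<\varepsilon\le1$, then $M=4$ and $\beta_0$ is bounded below by an absolute constant, so (5) holds after enlarging $c$. □
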